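# Solving Multiobjective Mixed Integer Convex Problems with a Worst-Case Optimal Number of Convex Subproblems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the minimization of $m\ge2$ convex objective functions over a bounded mixed integer convex set, with objective values scaled to $[0,1]$. The branch-and-bound method of De Santis, Eichfelder, Niebling and Rocktäschel covers the efficient set of such a problem and encloses its nondominated set. We present a deterministic method that does so with precision $\varepsilon\le1/2$ after solving at most $4(134\min\{K,1/\varepsilon\}/\varepsilon)^{(m-1)/2}$ single-objective convex subproblems, continuous or mixed integer, to optimality. Here $K$ is the number of efficient integer assignments, which need not be known. The bound does not depend on the number of variables, on the number of dominated assignments, or on Lipschitz constants. Every feasible point of our cover is $\varepsilon$-weakly efficient. For fixed $m$, $K\ge2$ and small $\varepsilon$, we prove that the bound is worst-case optimal up to a constant factor among all methods, including randomized ones, that access the objectives through convex subproblems without additional integer variables.

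**Key Words:** Multiobjective Optimization, Mixed Integer Convex Programming, Oracle Complexity

**Mathematics subject classifications (MSC 2020):** 90C11, 90C25, 90C29, 90C60

## 1 Introduction

When several conflicting criteria depend on both discrete and continuous decisions, the optimal compromises can in general only be approximated. In this paper we ask how many single-objective problems such an approximation requires for

$$
\begin{array}{ll}
\min & (f_1(x),\dots,f_m(x))^T\\
\text{s.t.} & g_k(x)\le0,\quad k=1,\dots,p,\\
& x\in B:=[l,u]\subseteq\mathbb R^n,\\
& x_i\in\mathbb Z\quad\forall i\in I.
\end{array}\tag{MOMIC}
$$

Here $m\ge2$, $I\subseteq\{1,\dots,n\}$, and all $f_j,g_k:B\to\mathbb R$ are convex and continuous.

Fixing the integer variables leaves a continuous convex problem, called a *patch*. There can be exponentially many patches, even if only a few contribute to the nondominated set. An algorithm has to find the relevant patches, and it has to prove that the others can be neglected.

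De Santis, Eichfelder, Niebling and Rocktäschel [5] proposed the branch-and-bound method `MOMIX` for (MOMIC). It covers the efficient set by boxes of width less than $\delta$ [5, Theorem 3.11]. It encloses the nondominated set with precision $\varepsilon=L\delta$, where $L$ is a Lipschitz constant of the objectives [5, Theorem 3.13]. These theorems do not bound the effort, nor do they say how close to efficient the points in the boxes are. The image of each box has diameter at most $\varepsilon$ in the maximum norm. Hence `MOMIX` needs $\Omega(\varepsilon^{-(m-1)})$ boxes, and at least as many subproblems, whenever the nondominated set has positive $(m-1)$-dimensional measure. A grid in the criterion space, in the spirit of [17], attains this order without using convexity.

Later methods compute box enclosures of prescribed width in finitely many steps [9, 10]; see [22] for the relations between the quality measures in use. Lammel, Küfer and Süss [15] approximate the patches by sandwiching, stop refining dominated parts, and bound the decrease of the error. For two objectives, Diessel [7] relates the number of optimization steps to the size of a best approximation with respect to hypervolume. For biobjective linear problems, the method in [19] needs a number of integer programs that is linear in the number of nondominated line segments.

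Without integer variables, $O(\varepsilon^{-(m-1)/2})$ points suffice. This goes back to Dudley [8] and to Bronshteyn and Ivanov [4], and corresponding convergence rates are proved in [1, 2, 14, 20]. Treating every patch in this way multiplies the bound by the number of *all* feasible integer assignments.

We show that only the number $K$ of *efficient* integer assignments (cf. [6]) needs to enter, and we determine how. For objective values in $[0,1]$, fixed $m$, $K\ge2$ and $\varepsilon\le1/(64(m-1))$, the worst-case number of exactly solved convex subproblems is

$$
\Theta\Big(\min\big\{(K/\varepsilon)^{(m-1)/2},\ \varepsilon^{-(m-1)}\big\}\Big).
$$

The subproblems may contain the integer variables of (MOMIC), but no additional ones. For fixed $K$, our upper bound (Theorem 3.7) halves the exponent of `MOMIX`. In place of boxes, it covers the efficient set by convex sets whose feasible points are all $\varepsilon$-weakly efficient. The matching lower bound (Theorem 4.4) also holds for randomized algorithms. We are not aware of an earlier bound with exponent $(m-1)/2$ that is independent of the dominated assignments, nor of a matching lower bound. Note that we count subproblems and not running time, since a single mixed integer subproblem can be NP-hard.

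Section 2 fixes the notation and the class of subproblems. Section 3 describes and analyzes our algorithm `MOCUT`. Section 4 constructs the worst-case instances, and Section 5 contains final remarks.

## 2 Definitions and Notations

Inequalities between vectors are componentwise, and $\|\cdot\|$ is the Euclidean norm. We set

$$
d:=m-1,\qquad e:=(1,\dots,1)^T\in\mathbb R^m,\qquad \Delta:=\{\lambda\in\mathbb R^m_+\mid e^T\lambda=1\}.
$$

As in [5], $B^g:=\{x\in B\mid g(x)\le0\}$, and $B^{g,\mathbb Z}$ is the feasible set of (MOMIC). The *upper image* is $P:=f(B^{g,\mathbb Z})+\mathbb R^m_+$. The patch of $y\in\mathbb Z^I$ has the feasible set $X_y:=\{x\in B^g\mid x_I=y\}$. The following is assumed throughout.

**Assumption 2.1** *The set $B^{g,\mathbb Z}$ is nonempty and $f(B^{g,\mathbb Z})\subseteq[0,1]^m$.*

The inclusion can be achieved by scaling once a box containing the image set is known. Such a box is also used in [5].

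**Definition 2.2** *A point $x\in B^{g,\mathbb Z}$ is efficient if no $x'\in B^{g,\mathbb Z}$ satisfies $f(x')\le f(x)$ and $f(x')\ne f(x)$. It is $\varepsilon$-weakly efficient if no $x'\in B^{g,\mathbb Z}$ satisfies $f(x')<f(x)-\varepsilon e$. We denote the efficient set by $E$ and put*

$$
Y_E:=\{x_I\mid x\in E\},\qquad K:=|Y_E|,\qquad K_\varepsilon:=\min\{K,1/\varepsilon\}.
$$

For feasible $\hat x$, every minimal solution of

$$
\min\ e^Tf(x)\quad\text{s.t.}\quad f(x)\le f(\hat x),\ x\in B^{g,\mathbb Z}\tag{EFF$(\hat x)$}
$$

is efficient. In particular, $P=f(E)+\mathbb R^m_+$.

**Definition 2.3** *A (convex) subproblem is a problem*

$$
\min\ \Phi(x,f(x))\quad\text{s.t.}\quad x\in B,\ x_i\in\mathbb Z\ \ \forall i\in J,
$$

*where $J\subseteq I$ and $\Phi:\mathbb R^n\times\mathbb R^m\to\mathbb R\cup\{+\infty\}$ is convex, lower semicontinuous, and nondecreasing in its second argument. A solver returns some minimal solution $\hat x$ together with $f(\hat x)$, or reports that no point has a finite value.*

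Convex constraints, among them $g(x)\le0$, are expressed by the value $+\infty$. Auxiliary continuous variables are eliminated by partial minimization. The definition includes function evaluations, weighted sums, $\varepsilon$-constraint problems, and all the single-objective problems solved by `MOMIX`.

We describe upper images as epigraphs in the direction $e$. For $s\in\mathbb R^d$ write $\bar s:=(s,0)\in\mathbb R^m$. For a nonempty compact set $A\subseteq\mathbb R^m$ let

$$
\varphi_A(s):=\min_{z\in A}\ \max_{j=1,\dots,m}(z_j-\bar s_j).
$$

Then $\bar s+te\in A+\mathbb R^m_+$ if and only if $t\ge\varphi_A(s)$. The function $\varphi_A$ is nonincreasing and $1$-Lipschitz in the maximum norm. For convex $A$, the minimax theorem gives

$$
\varphi_A(s)=\max_{\lambda\in\Delta}\Big(\min_{z\in A}\lambda^Tz-\lambda^T\bar s\Big).\tag{1}
$$

In this case $\varphi_A$ is convex. A maximizer $\lambda$ yields the subgradient $-(\lambda_1,\dots,\lambda_d)$, whose $\ell_1$-norm is at most one.

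We abbreviate $\varphi:=\varphi_{f(B^{g,\mathbb Z})}$ and $\varphi_y:=\varphi_{f(X_y)}$. Convexity of $f$ gives $\operatorname{conv}f(X_y)\subseteq f(X_y)+\mathbb R^m_+$, so (1) applies to $\varphi_y$. Moreover,

$$
\varphi=\min_{y\in Y_E}\varphi_y .\tag{2}
$$

For $X=B^{g,\mathbb Z}$ and $X=X_y$, respectively, $\varphi(s)$ and $\varphi_y(s)$ are the optimal values of the Pascoletti–Serafini problem [18]

$$
\min\ t\quad\text{s.t.}\quad f(x)\le\bar s+te,\ x\in X,\ t\in\mathbb R.\tag{PS$(s,X)$}
$$

For $X=X_y$, the Lagrange multipliers of the inequality are the maximizers in (1), so they always exist. As in [5], we assume that the solver provides one. We use this only for $m=2$.

Finally, every $z\in\mathbb R^m$ can be written as $z=\bar s+z_me$ with $s=s(z):=(z_j-z_m)_{j=1}^d$. If $z\in[0,1]^m$, then $s(z)\in S:=[-1,1]^d$.

## 3 MOCUT: A Patch and Cut Algorithm for (MOMIC)

Let $\varepsilon\in(0,1/2]$ and $\eta:=\varepsilon/2$. Our algorithm maintains an upper and a lower bound on $\varphi$.

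The upper bound comes from a finite set $V\subseteq B^{g,\mathbb Z}$. For the nonempty sets $V_y:=V\cap X_y$ we define

$$
U_y:=\varphi_{\operatorname{conv}f(V_y)},\qquad U:=\min_yU_y,\qquad P_V:=\bigcup_y\big(\operatorname{conv}f(V_y)+\mathbb R^m_+\big).
$$

Then $P_V\subseteq P$ and $\varphi\le U$. The lower bound comes from a finite list $\mathcal H$ of cuts.

**Definition 3.1**

*(a) A cut is a function $h(z)=\max_i((\lambda^i)^Tz-\beta_i)$ with finitely many $\lambda^i\in\Delta$ and $\beta_i\in\mathbb R$. It is valid if $h(f(x))\ge0$ for all $x\in B^{g,\mathbb Z}$.*

*(b) We put $\psi_h(s):=-h(\bar s)$ and $\psi:=\max_{h\in\mathcal H}\psi_h$, with $\psi=-\infty$ for $\mathcal H=\emptyset$.*

*(c) The pair $(V,\mathcal H)$ is an $\varepsilon$-certificate if all cuts in $\mathcal H$ are valid and $U-\psi\le\varepsilon$ on $S$.*

A cut is nondecreasing and satisfies $h(z+te)=h(z)+t$. It is therefore valid if and only if $\psi_h\le\varphi$ on $\mathbb R^d$.

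Algorithm 1 is the core of `MOCUT`. At a point where the two bounds are far apart, it builds a cut from one supporting hyperplane for each known patch. A single mixed integer problem then either proves that the cut is valid for all patches or leads to a new efficient assignment.

---

**Algorithm 1** Main loop of `MOCUT`

**INPUT:** (MOMIC), $\varepsilon\in(0,1/2]$

**OUTPUT:** $V=\bigcup_{y\in Y}V_y$ and $\mathcal H$

1. Minimize $e^Tf$ over $B^{g,\mathbb Z}$, and let $y$ be the assignment of the solution. Set $Y\leftarrow\{y\}$ and $\mathcal H\leftarrow\emptyset$. Compute $V_y$ as in Section 3.1.
2. **While** there is $s\in S$ with $U(s)-\psi(s)>\varepsilon$:
   - (a) Build the cut $h$ at $s$ according to (4).
   - (b) Compute a minimal solution $\hat x$ of $\min\{h(f(x))\mid x\in B^{g,\mathbb Z}\}$.
   - (c) If $h(f(\hat x))\ge0$, add $h$ to $\mathcal H$.
   - (d) Otherwise solve (EFF$(\hat x)$), add the assignment $y$ of the solution to $Y$, and compute $V_y$.

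---

The test in step 2 needs no access to (MOMIC). For $\mathcal H\neq\emptyset$, the function $U-\psi$ is affine on each cell of the arrangement formed by the facets of $S$ and the hyperplanes on which two of the known affine pieces agree. It suffices to inspect the vertices. For fixed $m$, their number is polynomial in $|V|+|\mathcal H|$.

### 3.1 Upper bounds from a single patch

Our counting arguments place a grid on the sums of points and subgradients. This is Minty's parametrization [16], and it is the functional form of the constructions in [4, 8]. For $\theta\in(0,1/4]$, tile $\mathbb R^d$ by closed axis-parallel cubes of side $2\sqrt\theta/d$. Let $\mathcal G(\theta)$ consist of the cubes that meet $\{c\mid\|c\|_1\le2\}$.

**Lemma 3.2** *Let $\theta\in(0,1/4]$.*

*(a) It holds that $|\mathcal G(\theta)|\le(67/\theta)^{d/2}$.*

*(b) If $s\in S$ and $\|q\|_1\le1$, then $s/d+q$ lies in a cube of $\mathcal G(\theta)$.*

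*(c) If $s,s',q,q'\in\mathbb R^d$ and the points $s/d+q$ and $s'/d+q'$ lie in the same cube, then $(q-q')^T(s-s')\le\theta$.*

*Proof.* Each cube has $\ell_1$-diameter $2\sqrt\theta\le1$. So the cubes of $\mathcal G(\theta)$ lie in the $\ell_1$-ball of radius $3$, which has volume $6^d/d!$. Their number is at most $(3/\sqrt\theta)^d\,d^d/d!$. Now (a) follows from $d^d/d!\le\exp(d)$ and $9\exp(2)<67$. Part (b) holds since $\|s/d\|_1\le1$. For (c), note that

$$
\tfrac4d\,(q-q')^T(s-s')\le\|(s-s')/d+(q-q')\|^2\le\tfrac{4\theta}d.\qquad\square
$$

To compute $V_y$, we solve for the centre $c$ of each cube in $\mathcal G(\eta)$ the continuous subproblem

$$
\min\ t+\frac{\|s\|^2}{2d}-c^Ts\quad\text{s.t.}\quad f(x)\le\bar s+te,\ x\in X_y,\ s\in\mathbb R^d,\ t\in\mathbb R,\tag{3}
$$

and collect the $x$-parts of the solutions. This takes at most $(134/\varepsilon)^{d/2}$ subproblems.

**Lemma 3.3** *For every $\lambda\in\Delta$ we have $\min_{v\in V_y}\lambda^Tf(v)\le\min_{x\in X_y}\lambda^Tf(x)+\eta$.*

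*Proof.* Let $x^*$ attain the minimum $\beta$ of $\lambda^Tf$ on $X_y$. Put $s^*:=s(f(x^*))\in S$ and $q^*:=-(\lambda_1,\dots,\lambda_d)$. Since $\beta=\lambda^T\bar s^*+f_m(x^*)$ and $f_m(x^*)\ge\varphi_y(s^*)$, we have

$$
\beta\ge\varphi_y(s^*)-(q^*)^Ts^*.
$$

Let $c$ be the centre of a cube of $\mathcal G(\eta)$ containing $s^*/d+q^*$, and let $(v,s,t)$ be the computed solution of (3). Then $t=\varphi_y(s)$, and optimality of $s$ gives $q:=c-s/d\in\partial\varphi_y(s)$. From $f(v)\le\bar s+te$ and Lemma 3.2 (c) we obtain

$$
\lambda^Tf(v)-\beta\le\varphi_y(s)-\varphi_y(s^*)-(q^*)^T(s-s^*)\le(q-q^*)^T(s-s^*)\le\eta.\qquad\square
$$

### 3.2 Lower bounds and new assignments

Let $s$ be the point chosen in step 2. For each $y\in Y$, let $\lambda^y$ be a maximizer in (1) for $A=\operatorname{conv}f(V_y)$, which is found by linear programming on known data. Put $\beta_y:=\min_{v\in V_y}(\lambda^y)^Tf(v)$. The affine function $\ell_y(s'):=\beta_y-(\lambda^y)^T\bar s'$ supports $U_y$ at $s$. We use the cut

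$$
h(z):=\max_{y\in Y}\big((\lambda^y)^Tz-\beta_y+\eta\big),\qquad\text{for which}\qquad\psi_h=\min_{y\in Y}\ell_y-\eta.\tag{4}
$$

**Lemma 3.4** *The assignment found in step 2(d) belongs to $Y_E\setminus Y$.*

*Proof.* The solution $x^*$ of (EFF$(\hat x)$) is efficient, and $h(f(x^*))\le h(f(\hat x))<0$. For $y\in Y$ and $x\in X_y$, however, Lemma 3.3 gives $h(f(x))\ge(\lambda^y)^Tf(x)-\beta_y+\eta\ge0$. □

It remains to count the valid cuts. The function $U$ is not convex, but the progress of the algorithm can be measured by the average of the convex functions $U_y$.

**Lemma 3.5** *At any stage of Algorithm 1 at which $k$ sets $V_y$ have been computed, $|\mathcal H|\le(134k/\varepsilon)^{d/2}$.*

*Proof.* Let $Y$ consist of these $k$ assignments. Let $h_1,\dots,h_T$ be the cuts of $\mathcal H$ in the order of their generation, built at $s^1,\dots,s^T$. A function $U_y$ never changes once it is defined.

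For $y\in Y$ we choose $q^i_y\in\partial U_y(s^i)$ with $\|q_y^i\|_1\le1$. If $y$ was known when $h_i$ was built, we take the gradient of the function $\ell^i_y$ used in (4). Otherwise we take any subgradient given by (1).

Let $i<j$, and let $y$ attain the minimum in the formula (4) for $\psi_{h_i}(s^j)$. When $s^j$ was selected, we had $U\le U_y$ and $\psi\ge\psi_{h_i}$. Hence $U_y(s^j)-\ell^i_y(s^j)+\eta>\varepsilon$, and so

$$
\eta<U_y(s^j)-U_y(s^i)-(q^i_y)^T(s^j-s^i)\le(q^j_y-q^i_y)^T(s^j-s^i).
$$

For every other element of $Y$, the last expression is nonnegative by convexity. The averages $q^i:=\frac1k\sum_{y\in Y}q^i_y$ thus satisfy

$$
\|q^i\|_1\le1\qquad\text{and}\qquad(q^j-q^i)^T(s^j-s^i)>\eta/k.
$$

By Lemma 3.2, each point $s^i/d+q^i$ lies in a cube of $\mathcal G(\eta/k)$, and no cube contains two of them. Therefore $T\le(67k/\eta)^{d/2}$. □

By Lemmas 3.4 and 3.5, Algorithm 1 terminates, and its output is an $\varepsilon$-certificate.

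### 3.3 The biobjective case

For $m=2$, approximating $K$ patches completely may take $K/\sqrt\varepsilon$ subproblems, which exceeds our target $\sqrt{K/\varepsilon}$. In this case `MOCUT` sweeps through $S=[-1,1]$ and explores a patch only where it is needed.

---

**Algorithm 2** `MOCUT` for two objectives

**INPUT:** (MOMIC) with $m=2$, $\varepsilon\in(0,1/2]$

**OUTPUT:** $V$ and $\mathcal H$

Set $V\leftarrow\emptyset$, $\mathcal H\leftarrow\emptyset$ and $a\leftarrow-1$. **While** $a<1$:

1. Solve (PS$(a,B^{g,\mathbb Z})$) to get $\hat x$, and (EFF$(\hat x)$) to get $x^a$. Set $y\leftarrow x^a_I$.
2. Compute a multiplier $\lambda$ of (PS$(a,X_y)$). Set $\ell(s):=\varphi(a)-\lambda_1(s-a)$.
3. Compute $b_1:=\min\{s\in[a,1]\mid f(x)\le\bar s+(\ell(s)-\eta)e,\ x\in B^{g,\mathbb Z}\}$, with $b_1:=1$ if this is infeasible.
4. Compute $b_2:=\max\{s\in[a,1]\mid f(x)\le\bar s+(\ell(s)+\eta)e,\ x\in X_y\}$ and a corresponding point $x^b$.
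5. Set $b\leftarrow\min\{b_1,b_2\}$. Add $x^a$ and $x^b$ to $V$. Add to $\mathcal H$ the cut $h$ with $\psi_h(s)=\min\{\ell(a),\,\ell(s),\,\ell(b)-(s-b)\}-\eta$. Set $a\leftarrow b$.

---

The three slopes in step 5 lie in $[-1,0]$, so they do define a cut. The analysis combines the familiar estimate for sandwiching a convex function [20] with the classical representation of a minimum as a difference of convex functions [11].

**Lemma 3.6** *Algorithm 2 returns an $\varepsilon$-certificate after at most $5\sqrt{K_\varepsilon/\varepsilon}$ iterations.*

*Proof.* In each iteration we have $y\in Y_E$, $\varphi_y(a)=\varphi(a)=\ell(a)$ and $\ell\le\varphi_y$.

By the choice of $b_1$ and continuity, $\varphi\ge\ell-\eta$ on $[a,b]$. For $s\le a$ we have $\varphi(s)\ge\ell(a)$, and for $s\ge b$ we have $\varphi(s)\ge\varphi(b)-(s-b)$. Hence $\psi_h\le\varphi$, and $h$ is valid. The convex function $U_y$ is at most $\ell+\eta$ at $a$ and at $b_2$, and hence on $[a,b]$. Since $\psi_h=\ell-\eta$ on $[a,b]$, we get $U-\psi\le\varepsilon$ there. Later iterations preserve this inequality.

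We now bound the number $T$ of iterations with $b<1$. In each of them,

$$
\varphi_y(b)-\ell(b)=\eta\qquad\text{or}\qquad\ell(b)-\varphi(b)=\eta.\tag{5}
$$

The difference quotients of $\varphi$, $\varphi_y$ and $\ell$ lie in $[-1,0]$. Thus $b-a\ge\eta$, and $T\le4/\varepsilon$.

Next, put $F:=\sum_{y'\in Y_E}\varphi_{y'}$. By (2), the function $F-\varphi=\max_{y'\in Y_E}(F-\varphi_{y'})$ is convex. So $2F-\varphi$ is convex, with slopes in $[-2K,0]$. Let $\tilde\ell$ be an affine function supporting $F-\varphi_y$ at $a$. Then

$$
(2F-\varphi)-(\ell+2\tilde\ell)=2(F-\varphi_y-\tilde\ell)+(\varphi_y-\ell)+(\varphi_y-\varphi).
$$

The three terms on the right are nonnegative and vanish at $a$. By (5) and $\varphi_y\ge\ell$, their sum is at least $\eta$ at $b$. Hence the slope $q_a$ of $\ell+2\tilde\ell$ is a subgradient of $2F-\varphi$ at $a$. With the corresponding slope $q_b$ of the next iteration, we obtain $(q_b-q_a)(b-a)\ge\eta$. Summing over the $T$ iterations and using the Cauchy–Schwarz inequality gives

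$$
T\sqrt\eta\le\Big(\sum(q_b-q_a)\Big)^{1/2}\Big(\sum(b-a)\Big)^{1/2}\le\sqrt{4K}.
$$

Altogether, $T+1\le1+\min\{\sqrt{8K/\varepsilon},\,4/\varepsilon\}\le5\sqrt{K_\varepsilon/\varepsilon}$. □

### 3.4 Correctness and complexity of MOCUT

For $m=2$, `MOCUT` is Algorithm 2. For $m\ge3$ it runs Algorithm 1, with one safeguard. If the number of computed sets $V_y$ is about to exceed $1/\varepsilon$, it discards its lists and uses the following grid.

Divide $S$ into $\lceil2/\varepsilon\rceil^d$ equal cubes. For each centre $s$, solve (PS$(s,B^{g,\mathbb Z})$), add the solution to $V$, and add the valid cut $h(z)=\max_j(z_j-\bar s_j)-\varphi(s)$ to $\mathcal H$. On the cube around $s$ we then have $U\le\varphi(s)+\eta$ and $\psi\ge\varphi(s)-\eta$. So the grid also yields an $\varepsilon$-certificate.

We can now prove our main result.

**Theorem 3.7** *Let Assumption 2.1 hold, let $\varepsilon\in(0,1/2]$, and let all subproblems be solved exactly. Put*

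$$
R:=(134\,K_\varepsilon/\varepsilon)^{(m-1)/2}.
$$

*Then `MOCUT` solves at most $4R$ subproblems. Its output $(V,\mathcal H)$ satisfies $|\mathcal H|\le R$ and has the following properties.*

*(a) $P_V\subseteq P\subseteq P_V-\varepsilon e$. In particular, $f(E)\subseteq(P_V-\varepsilon e)\setminus\operatorname{int}P_V$.*

*(b) The convex sets $C_h:=\{x\in B^g\mid h(f(x))\le\varepsilon\}$, $h\in\mathcal H$, cover $E$. Every point of $C_h\cap B^{g,\mathbb Z}$ is $\varepsilon$-weakly efficient.*

*Proof.* For $m=2$, each iteration solves five subproblems and adds one cut. Both counts then follow from Lemma 3.6.

Let $m\ge3$, and let $k\le K_\varepsilon$ be the number of computed sets $V_y$. By Lemma 3.5, at most $R$ subproblems lead to step 2(c). There are at most $2k+1\le R$ further mixed integer subproblems in Algorithm 1. Since $d\ge2$, the number of problems (3) is at most $k(134/\varepsilon)^{d/2}\le R$. By Lemma 3.4, the grid is used only if $K>1/\varepsilon$, and then it has at most $(3/\varepsilon)^d\le R$ cubes. This proves both counts. In all cases the output is an $\varepsilon$-certificate.

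(a) Let $x$ be feasible, $z=f(x)$ and $s=s(z)\in S$. Then

$$
U(s)\le\psi(s)+\varepsilon\le\varphi(s)+\varepsilon\le z_m+\varepsilon,
$$

so $z+\varepsilon e\in P_V$. This gives $P\subseteq P_V-\varepsilon e$. We already know that $P_V\subseteq P$, and no nondominated point lies in $\operatorname{int}P$.

(b) If $x$ is efficient, then $z_m=\varphi(s)\le U(s)\le\psi_h(s)+\varepsilon$ for some $h\in\mathcal H$. Hence $h(z)=z_m-\psi_h(s)\le\varepsilon$, that is, $x\in C_h$. Conversely, let $x\in C_h\cap B^{g,\mathbb Z}$, and suppose that a feasible $x'$ satisfies $f(x')<f(x)-\varepsilon e$. Then $h(f(x'))<h(f(x))-\varepsilon\le0$, contradicting the validity of $h$. □

An enclosure in the format of [5, Theorem 3.13] can be recovered without further optimization.

**Corollary 3.8** *Let $\gamma>0$. From the output of `MOCUT`, finitely many additional evaluations of $f$ yield a finite set $\mathcal L_{PNS}\subseteq f(B^{g,\mathbb Z})$ of mutually nondominated points such that*

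$$
f(E)\subseteq(\mathcal L_{LUB}-\mathbb R^m_+)\cap\big(\mathcal L_{PNS}-(\varepsilon+\gamma)e+\mathbb R^m_+\big),
$$

*where $\mathcal L_{LUB}$ is the local upper bound set of $\mathcal L_{PNS}$ [5, Definition 3.1].*

*Proof.* For each $y$, choose finitely many convex combinations $\sum_{v\in V_y}\mu_vf(v)$ that are $\gamma$-dense in $\operatorname{conv}f(V_y)$ in the maximum norm. The points $\sum\mu_vv$ lie in $X_y$ and satisfy $f(\sum\mu_vv)\le\sum\mu_vf(v)$. Let $\mathcal L_{PNS}$ consist of the minimal elements among all their images. Theorem 3.7 (a) gives the inclusion in the second set. The inclusion $f(E)\subseteq\mathcal L_{LUB}-\mathbb R^m_+$ holds for every finite set of mutually nondominated image points, by the first part of the proof of [5, Theorem 3.13]. □

## 4 Worst-Case Instances

In this section $K\ge2$ is a prescribed upper bound on the number of efficient assignments, $K_\varepsilon=\min\{K,1/\varepsilon\}$, and $0<\varepsilon\le1/(64d)$.

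We first construct an upper image with many points below it, no two of which lie in a convex set avoiding that upper image. This is analogous to the hiding sets of Kaibel and Weltge [12]; see [13] for related questions on complements of unions of convex sets. We then place independent data at the vertices of a binary cube, as is customary in mixed integer information complexity [3].

### 4.1 An upper image with many pockets

**Lemma 4.1** *There are nonempty finite sets $Z,D,W\subseteq[0,1]^m$ and a partition of $W$ into classes $W_1,\dots,W_{K'}$, $K'\le K-1$, with the following properties.*

*(a) $N:=|Z|$ satisfies $(182d)^{-d}(K_\varepsilon/\varepsilon)^{d/2}\le N\le\varepsilon^{-d}$, and $|D|\le N^2$.*

*(b) The segment between any two distinct points of $Z$ meets $D$. Every point of $D$ is dominated by a point of $W$.*

*(c) For all $z\in Z$ we have $z+\varepsilon e\notin P_0:=\bigcup_k(\operatorname{conv}W_k+\mathbb R^m_+)$.*

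*Proof.* Set

$$
\kappa:=\min\Big\{\max\Big\{1,\Big\lfloor\frac{K-1}d\Big\rfloor\Big\},\Big\lfloor\frac1{64d\varepsilon}\Big\rfloor\Big\},\qquad\nu:=\Big\lfloor\sqrt{\frac\kappa{64d\varepsilon}}\Big\rfloor .
$$

Then $1\le\kappa\le\nu\le1/\varepsilon$ and $\kappa/\nu^2\ge64d\varepsilon$. Moreover, $\kappa\ge K_\varepsilon/(128d)$, and hence $\nu\ge\sqrt{K_\varepsilon/\varepsilon}/(182d)$. Let

$$
\Gamma:=\Big\{\frac1{2\nu},\frac3{2\nu},\dots,\frac{2\nu-1}{2\nu}\Big\}^d,\qquad Q(\sigma):=\frac1{5d}\sum_{j=1}^d(2-\sigma_j)^2 .
$$

On $[0,1]^d$ the values of $Q$ lie in $[1/5,4/5]$. In this proof, $(\sigma,t)\in\mathbb R^d\times\mathbb R$ are the standard coordinates of $\mathbb R^m$.

The set $Z$ will have one point for each $c\in\Gamma$. We initialize $W:=\{(0,Q(0))\}$ and $D:=\{e\}$, and add one point to each of them for every pair of points of $Z$. This gives (a).

For (c), it suffices to find, for each $(c,t)\in Z$ and each class, an affine function $A$ such that

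$$
\nabla A\in[-1/d,0]^d,\qquad A(c)>t+2\varepsilon,\qquad\text{the class lies in the epigraph of }A.\tag{6}
$$

Indeed, the epigraph then contains $\operatorname{conv}W_k+\mathbb R^m_+$, whereas $A(c+(\varepsilon,\dots,\varepsilon))\ge A(c)-\varepsilon>t+\varepsilon$.

*Case $K>d$.* Let $Z:=\{(c,Q(c)+\varepsilon)\mid c\in\Gamma\}$. We index the classes by the pairs $(j,i)$ with $1\le j\le d$ and $0\le i<\kappa$, and drop empty classes. There are at most $d\kappa\le K-1$ classes. The initial point goes into class $(1,0)$.

For distinct $c,c'\in\Gamma$, choose $j$ with $c_j\ne c'_j$ and a point $\sigma$ on the segment between $c$ and $c'$ with $\nu\sigma_j\in\mathbb Z$. Put $(\sigma,Q(\sigma))$ into class $(j,\nu\sigma_j\bmod\kappa)$, unless it already belongs to $W$. By convexity of $Q$, the segment between the two corresponding points of $Z$ contains a point $(\sigma,t')$ with $t'\ge Q(\sigma)+\varepsilon$. Add this point to $D$. This proves (b).

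Now fix $c\in\Gamma$ and a class $(j,i)$. Let $a<c_j<b$ be the neighbours of $c_j$ in $(i+\kappa\mathbb Z)/\nu$. The function

$$
A(\sigma):=Q(\sigma)-\frac1{5d}\Big((\sigma_j-a)(\sigma_j-b)+\sum_{j'\ne j}(\sigma_{j'}-c_{j'})^2\Big)
$$

is affine. Its epigraph contains the class, since no point of the class has $\sigma_j\in(a,b)$. Its partial derivatives are $(a+b-4)/(5d)$ and $(2c_{j'}-4)/(5d)$. They lie in $[-1/d,0]$, because $b-a=\kappa/\nu\le1$ implies $a+b\in[-1,3]$.

Both $c_j-a$ and $b-c_j$ are at least $1/(2\nu)$, and one of them is at least $\kappa/(2\nu)$. Therefore

$$
A(c)\ge Q(c)+\frac{\kappa}{20d\nu^2}>Q(c)+3\varepsilon,
$$

and (6) holds.

*Case $K\le d$.* Here $\kappa=1$, and we use a single class. Let $Z:=\{(c,Q(c)-3\varepsilon)\mid c\in\Gamma\}$. For distinct $c,c'\in\Gamma$ with midpoint $\sigma$, add $(\sigma,Q(\sigma))$ to $W$, and add the midpoint of the two corresponding points of $Z$ to $D$. The last coordinate of that midpoint is

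$$
Q(\sigma)+\frac{\|c-c'\|^2}{20d}-3\varepsilon>Q(\sigma),
$$

which proves (b). The tangent of $Q$ at $c$ satisfies (6). □

### 4.2 A family of instances

Choose $r\in\mathbb N$ with $2^r>K'$, and distinct points $v^1,\dots,v^{K'}\in\{0,1\}^r$. Let $\Omega$ be the set of the remaining $M:=2^r-K'$ binary vectors.

**Instance 4.2** *For $\zeta=(\zeta_v)_{v\in\Omega}$ with $\zeta_v\in[0,1]^m$, let $x=(y,\mu)\in B:=[0,1]^r\times[0,1]^W$ and consider*

$$
\begin{array}{ll}
\min & \displaystyle f(x):=\sum_{w\in W}\mu_w\,w+\sum_{v\in\Omega}\alpha_v(y)\,\zeta_v\\
\text{s.t.} & \displaystyle 1-\|y-v^k\|_1\le\sum_{w\in W_k}\mu_w\le1-\|y-v^k\|_\infty,\quad k=1,\dots,K',\\
& x\in B,\quad y\in\mathbb Z^r,
\end{array}
$$

*where $\alpha_v(y):=\max\{0,\,1-2\|y-v\|_1\}^2$.*

For binary $v$, each $|y_i-v_i|$ is affine on $[0,1]$. So the constraints can be written as linear inequalities, and $f$ is convex and continuously differentiable on $B$. The patch $y=v^k$ has the image $\operatorname{conv}W_k$, and the patch $y=v\in\Omega$ has the image $\{\zeta_v\}$. Thus Assumption 2.1 holds.

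The box $B$ is covered by the compact *pieces*

$$
B_v:=\{x\in B\mid\|y-v\|_1\le\tfrac12\}\quad(v\in\Omega),\qquad B_*:=\{x\in B\mid\|y-v\|_1\ge\tfrac12\ \ \forall v\in\Omega\}.
$$

On $B_v$, both $f$ and $\nabla f$ depend on $\zeta$ only through $\zeta_v$. On $B_*$ they do not depend on $\zeta$. For a given subproblem, let $\tau_v(\zeta_v)\in\mathbb R\cup\{+\infty\}$ be its minimal value on $B_v$.

**Lemma 4.3** *For every subproblem and every $v\in\Omega$, the function $\tau_v$ is quasiconvex on $[0,1]^m$.*

*Proof.* On $B_v$, the condition $y_i\in\mathbb Z$ is equivalent to $y_i=v_i$. So the points of $B_v$ that satisfy the integrality constraints of the subproblem form a convex set.

Let $z$ lie on the segment between $z^1$ and $z^2$. We show that $\tau_v(z)\le\max_i\tau_v(z^i)$, and may assume that both values are finite. Let $x^i$ attain $\tau_v(z^i)$, and let $a_i$ be the value of $\alpha_v$ at $x^i$. If some $a_i=0$, then $f(x^i)$ does not depend on $\zeta_v$, and $\tau_v(z)\le\tau_v(z^i)$. Otherwise there is $\theta\in[0,1]$ with

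$$
\theta a_1z^1+(1-\theta)a_2z^2=\big(\theta a_1+(1-\theta)a_2\big)z .
$$

Put $x:=\theta x^1+(1-\theta)x^2$, and write $f^z$ for the objective with $\zeta_v=z$. Since $\alpha_v$ is convex and $z\ge0$,

$$
f^z(x)\le\theta f^{z^1}(x^1)+(1-\theta)f^{z^2}(x^2).
$$

Monotonicity and convexity of $\Phi$ now give $\tau_v(z)\le\theta\tau_v(z^1)+(1-\theta)\tau_v(z^2)$. □

### 4.3 Optimality of the bound

We consider algorithms that know $B$, $I$, $g$, $K$ and $\varepsilon$, may compute without restriction, and learn about $f$ only from subproblems in the sense of Definition 2.3. We also let the solver return $\nabla f(\hat x)$. The optimality conditions of a continuous convex problem involve $f$ only through $f(\hat x)$ and $\nabla f(\hat x)$, so multipliers are then available as well. An algorithm has to be correct whichever minimal solutions the solver returns.

**Theorem 4.4** *Let $m\ge2$, $d=m-1$, $K\ge2$ and $0<\varepsilon\le1/(64d)$. Consider such an algorithm, deterministic or randomized, that solves at most $T$ subproblems. Suppose that, for every instance satisfying Assumption 2.1 with at most $K$ efficient assignments, it returns with probability at least $2/3$ a set $A$ with $A\subseteq P\subseteq A-\varepsilon e$. Then*

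$$
T>\tfrac16\,(182d)^{-d}\,(K_\varepsilon/\varepsilon)^{(m-1)/2}.
$$

*This holds already for instances with linear constraints, continuously differentiable objectives and $O(m\log(1/\varepsilon))$ binary variables.*

*Proof.* By Lemma 4.1 (a), it suffices to derive a contradiction from $T\le N/6$. We may assume that exactly $T$ subproblems are solved. Choose $r$ so large that

$$
T\le M/20\qquad\text{and}\qquad(1+M|D|)^T\exp\Big(-\frac M{20|D|}\Big)\le\frac1{20}.\tag{7}
$$

Since $|D|\le N^2$, both conditions hold once $M\ge CN^4$ for an absolute constant $C$. As $K'\le|W|\le N^2$ and $N\le\varepsilon^{-d}$, we can take $r=O(m\log(1/\varepsilon))$.

*Two random instances.* Draw the points $\zeta_v$ independently and uniformly from $D$. Independently, draw $\tilde v\in\Omega$ and $\tilde z\in Z$ uniformly, and let $\tilde\zeta$ arise from $\zeta$ by replacing $\zeta_{\tilde v}$ with $\tilde z$. By Lemma 4.1 (b), both instances have at most $K'+1\le K$ efficient assignments. The upper image for $\zeta$ is $P_0$, and the one for $\tilde\zeta$ contains $\tilde z$. No output $A$ is correct for both, since this would give $\tilde z+\varepsilon e\in A\subseteq P_0$, contrary to Lemma 4.1 (c).

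*The solver.* Order the pieces, starting with $B_*$. For a given subproblem, call the first piece with the smallest minimal value the *winner*. Its *label* is $*$ or $(v,\zeta_v)$, respectively. The solver reports infeasibility if that value is $+\infty$. Otherwise it returns a minimal solution in the winner, selected by a fixed rule from the subproblem and the label. Thus the subproblem and the label determine the whole reply.

Fix the random choices of the algorithm. Its run is then determined by the sequence of labels, which we call the *transcript*.

Consider the $i$-th subproblem of a run, with optimal value $\tau$, and a piece $B_v$ other than the winner. Define

$$
A^i_v:=\begin{cases}\{z\in[0,1]^m\mid\tau_v(z)\le\tau\}&\text{if }B_v\text{ precedes the winner},\\ \{z\in[0,1]^m\mid\tau_v(z)<\tau\}&\text{otherwise}.\end{cases}
$$

This set is determined by the transcript, and it is convex by Lemma 4.3. We have $\zeta_v\notin A^i_v$, and replacing $\zeta_v$ with any other point outside $A^i_v$ leaves the label unchanged.

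*Most assignments remain unexplored.* Consider the run on $\zeta$ and those $v\in\Omega$ for which $B_v$ never wins. Call such a $v$ *probed* if some $A^i_v$ meets $D$, and *unexplored* otherwise.

A given transcript can occur only if, for each of its probed $v$, the point $\zeta_v$ avoids a specific element of $D$. So a transcript with at least $M/20$ probed assignments has probability at most $(1-1/|D|)^{M/20}$. There are at most $(1+M|D|)^T$ transcripts. By (7), with probability at least $19/20$ fewer than $M/20$ assignments are probed. In addition, at most $T\le M/20$ assignments win. Hence $\tilde v$ is unexplored with probability at least $17/20$.

*The two runs usually agree.* Suppose that $\tilde v$ is unexplored. Each $A^i_{\tilde v}$ is convex and avoids $D$, so it contains at most one point of $Z$ by Lemma 4.1 (b). The conditional probability that $\tilde z$ lies in one of these sets is therefore at most $T/N\le1/6$. If it lies in none, induction over the subproblems shows that $\zeta$ and $\tilde\zeta$ produce the same transcript.

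The outputs thus coincide with probability at least $17/20-1/6>2/3$. This remains true after averaging over the random choices of the algorithm. Whenever the outputs coincide, one of them is wrong. So the two error probabilities sum to more than $2/3$, although each is at most $1/3$. □

**Remark 4.5** Theorem 4.4 applies to `MOMIX` and to `MOCUT`. It does not apply to methods that inspect an explicit formula for $f$. Nor does it apply to subproblems that model disjunctions in the criterion space by additional binary variables, as in [21]. Our instances have many dominated assignments. If all feasible assignments are known and their number is small, applying Section 3.1 to each of them can be cheaper.

## 5 Conclusions

For a fixed number of objectives, at most $K\ge2$ efficient assignments and small $\varepsilon$, we determined up to a constant factor the worst-case number of convex subproblems needed to approximate the nondominated set of (MOMIC). Convexity of the patches halves the exponent of $1/\varepsilon$, however many dominated patches there are. The price of integrality is the factor $K^{(m-1)/2}$, until $K$ reaches $1/\varepsilon$ and a uniform grid becomes optimal. The same subproblems provide a cover of the efficient set whose feasible points are all $\varepsilon$-weakly efficient. Our analysis assumes exact solutions of the subproblems, and we have not tested the method numerically. The best dependence of the constants on $m$ remains open.
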